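# THE PRECISION REQUIRED BY THE BFGS METHOD WITH APPROXIMATING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper studies the BFGS method when each iteration is performed on a new approximation of the function to be minimized. That function and its approximations are strongly convex and have Lipschitz gradients, with common constants. Steepest descent then converges whenever the gradient errors $\varepsilon_n$ tend to zero. We show that the unmodified BFGS method, with exact or Wolfe line searches, converges whenever $\varepsilon_n^2\log n\to0$. For nonincreasing error bounds in dimension at least two this condition cannot be weakened, even if the line searches are exact and the approximations differ from one smooth function by linear terms only.

The proof rests on an estimate which does not involve the size or conditioning of the BFGS matrices. We apply it to sample averages of such functions with sub-Gaussian gradient noise. With independent samples of sizes $M(n)$, the method converges with probability one if $M(n)/\log n\to\infty$.

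*Key words.* Quasi-Newton methods, BFGS update, stochastic optimization, non-Markovian algorithms, sample size.

**1. Introduction.** Suppose that a function $f$ on $\mathbb R^m$ is accessible only through approximations $f_1,f_2,\dots$, obtained for instance by simulation, and that the $n$th iteration of a nonlinear programming algorithm is applied to $f_n$. This paper asks how fast the approximations have to improve when the algorithm is the BFGS method.

For steepest descent any speed will do. Shapiro and Wardi (1996) proved convergence results for closed descent algorithms which need no rate in the convergence of $f_n$ to $f$. Their results cover sample sizes growing more slowly than the logarithmic rate assumed by Dupuis and Simha (1991). Their theory is confined to *Markovian* algorithms, in which $\theta_{n+1}$ is determined by $\theta_n$ and $f_n$, and they name quasi-Newton methods among the cases left open. A quasi-Newton matrix carries information from all earlier approximations, and it is not evident whether this memory has a price.

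For a fixed convex function, convergence of the BFGS method is due to Powell (1976). Byrd and Nocedal (1989) showed that a fixed fraction of the first $n$ search directions make an angle with the negative gradient that is bounded away from $\pi/2$. Their argument extends to changing functions, but it allows long runs of poor directions, during which the errors can push the iterates uphill. By itself it gives convergence when the gradient errors are square summable.

Work on stochastic quasi-Newton methods has mostly avoided this difficulty by changing the method. The update is regularized in Mokhtari and Ribeiro (2014) and damped in Curtis (2016), and the memory is limited in Byrd, Hansen, Nocedal and Singer (2016) and Bollapragada et al. (2018). Choi and Kelley (2000) and Zhou, Gao and Goldfarb (2017) obtain superlinear convergence from rapidly decreasing errors. Closest in aim to the present paper is Xie, Byrd and Nocedal (2020). They allow arbitrary bounded errors, which need not preserve convexity, and prove convergence to a neighborhood of the solution for a variant that lengthens the interval over which gradients are differenced. We leave the method unchanged. As in Schraudolph, Yu and Günter (2007), both gradients in an update are taken from the same approximation.

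Let $f$ and all $f_n$ be strongly convex with Lipschitz gradients, with common constants. Let $\theta^*$ minimize $f$, and let $\varepsilon_n$ be the error in $\nabla f_n$. Our main estimate says that, over any stretch of iterations with nonzero steps,

$$f(\theta_n)\le f(\theta_j)+C\sum_{k=j}^{n-1}\frac{\varepsilon_k^2}{n-k},\tag{1.1}$$

whatever the BFGS matrix is at time $j$. We deduce that $\theta_n\to\theta^*$ if

$$\varepsilon_n^2\log n\to0.\tag{1.2}$$

We then show that the logarithm is needed. Take any such function $f$ on the plane which is $C^3$ and has a nonzero third derivative at $\theta^*$, and any nonincreasing error bounds violating (1.2). There are linear perturbations of $f$ within these bounds for which the method, with exact line searches, does not converge. In these examples every gradient difference used in an update is exact for $f$. Thus the rate-free theory of Markovian algorithms does not extend to the BFGS method, and (1.2) is the exact price of its memory. To our knowledge neither direction was known.

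Section 2 proves (1.1) and the convergence theorem, and §3 proves that (1.2) is necessary. Monte Carlo approximations are treated in §4, and §5 lists some remaining questions.

**2. Convergence of the BFGS method.** The analysis in this section is deterministic. Fix $0<\mu\le L$, and let $\mathcal C$ be the class of differentiable functions on $\mathbb R^m$ that are strongly convex with modulus $\mu$ and have an $L$-Lipschitz gradient. Fix also $0<c_1<c_2<1$. The algorithm starts from any point $\theta_1$ and any symmetric positive definite matrix $B_1$.

ALGORITHM 2.1. Given $\theta_n$ and $B_n$, let $g_n=\nabla f_n(\theta_n)$. If $g_n=0$, leave $\theta_n$ and $B_n$ unchanged; this is a *null step*, and $s_n=0$. Otherwise proceed as follows.

(1) Set $s_n=-t_nB_n^{-1}g_n$ and $\theta_{n+1}=\theta_n+s_n$, where $t_n>0$ satisfies the Wolfe conditions

$$f_n(\theta_{n+1})\le f_n(\theta_n)+c_1g_n^Ts_n,\qquad \nabla f_n(\theta_{n+1})^Ts_n\ge c_2g_n^Ts_n .$$

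(2) Set $y_n=\nabla f_n(\theta_{n+1})-g_n$ and

$$B_{n+1}=B_n-\frac{B_ns_ns_n^TB_n}{s_n^TB_ns_n}+\frac{y_ny_n^T}{s_n^Ty_n}.$$

Assume throughout that $f,f_n\in\mathcal C$. Exact line minimization is then a special case of step (1), with $c_1=\mu/(2L)$. Recall that the matrices remain positive definite and that, for a nonnull step,

$$B_{n+1}s_n=y_n,\qquad \det B_{n+1}=\frac{s_n^Ty_n}{s_n^TB_ns_n}\det B_n .\tag{2.1}$$

Write

$$F_n=f(\theta_n)-f(\theta^*),\qquad \varepsilon_n=\max_{\theta\in[\theta_n,\theta_{n+1}]}\|\nabla f_n(\theta)-\nabla f(\theta)\| .$$

Thus $\varepsilon_n$ is at most the Lipschitz constant of $f_n-f$ on any open convex set containing the iterates. In this section $c$ and $C$ denote positive constants, not always the same, which depend only on $m,\mu,L,c_1,c_2$.

THEOREM 2.1. *Let $f,f_n\in\mathcal C$, and let $\{\theta_n\}$ be generated by Algorithm 2.1. There are constants $C$ and $q\in(0,1)$, depending only on $m,\mu,L,c_1,c_2$, such that for all $n\ge\max\{4,\operatorname{tr}B_1-\log\det B_1\}$,*

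$$F_n\le Cq^n\Big(F_1+\sum_{k<n}\varepsilon_k^2\Big)+C\max_{n/2\le k<n}\varepsilon_k^2+C\sum_{n/2\le k<n}\frac{\varepsilon_k^2}{n-k}.\tag{2.2}$$

*In particular,*

$$\limsup_{n\to\infty}\|\theta_n-\theta^*\|^2\le C\limsup_{n\to\infty}\varepsilon_n^2\log n .\tag{2.3}$$

We begin with some elementary facts. Since $f_n\in\mathcal C$, we have $\mu\|s_n\|^2\le s_n^Ty_n\le L\|s_n\|^2$ and $\|y_n\|^2\le Ls_n^Ty_n$. Strong convexity and the first Wolfe condition give the left inequality below, and the second Wolfe condition gives the right one:

$$\frac\mu2\|s_n\|^2\le-g_n^Ts_n\le\frac{L}{1-c_2}\|s_n\|^2 .\tag{2.4}$$

Hence the step lowers $f_n$ by at least $c_1\mu\|s_n\|^2/2$. The changes of $f$ and $f_n$ along the step differ by at most $\varepsilon_n\|s_n\|$. Therefore, for all steps,

$$F_{n+1}\le F_n-c\|s_n\|^2+C\varepsilon_n^2 .\tag{2.5}$$

For a nonnull step put

$$\omega_n=\frac1{g_n^TB_n^{-1}g_n},\qquad v_n=\frac{y_n}{(s_n^Ty_n)^{1/2}},\qquad u_n=\frac{s_n}{\|s_n\|}.$$

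Then $\|v_n\|^2\le L$, $v_n^Tu_n\ge\mu^{1/2}$, and

$$B_{n+1}=B_n-\omega_ng_ng_n^T+v_nv_n^T,\qquad (B_n-\omega_ng_ng_n^T)s_n=0 .\tag{2.6}$$

The first lemma bounds the weights $\omega_k$ from above in an average sense. The second shows that they cannot all be small.

LEMMA 2.1. *If none of the steps $j,\dots,n-1$ is null, then*

$$\sum_{k=j}^{n-1}\omega_k\big(g_k^T(\theta_k-\theta_j)\big)^2\le L\sum_{k=j}^{n-1}\|\theta_{k+1}-\theta_j\|^2 .$$

PROOF. Let $V_k=(\theta_k-\theta_j)^TB_k(\theta_k-\theta_j)$. By (2.6), the quadratic form of $B_k-\omega_kg_kg_k^T$ takes the same value at $\theta_{k+1}-\theta_j$ as at $\theta_k-\theta_j$. Consequently

$$V_{k+1}=V_k-\omega_k\big(g_k^T(\theta_k-\theta_j)\big)^2+\big(v_k^T(\theta_{k+1}-\theta_j)\big)^2 .$$

Sum over $k$, and use $V_j=0$ and $V_n\ge0$. $\square$

LEMMA 2.2. *Let $I$ be a set of $m+1$ consecutive indices of nonnull steps, and let $S_I=\sum_{k\in I}(\varepsilon_k^2+\|s_k\|^2)$. Then $1/\omega_k\le CS_I$ for some $k\in I$.*

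PROOF. The matrix $(v_k^Tu_l)_{k,l\in I}$ has order $m+1$ and rank at most $m$, so its determinant vanishes. Let $\eta$ be the largest of the numbers $|v_k^Tu_l|$ with $k<l$. In the expansion of the determinant, every term except the diagonal one contains an entry with $k<l$. Hence

$$\mu^{(m+1)/2}\le(m+1)!\,L^{m/2}\eta,$$

and so $\eta\ge c$.

Let $l$ be the second index of a pair attaining $\eta$, and let $i=\min I$. By (2.6),

$$0=u_l^T(B_l-\omega_lg_lg_l^T)u_l=u_l^TB_iu_l+\sum_{k=i}^{l-1}(v_k^Tu_l)^2-\sum_{k=i}^{l}\omega_k(g_k^Tu_l)^2 .$$

It follows that $\sum_{k\in I}\omega_k(g_k^Tu_l)^2\ge\eta^2$. On the other hand, (2.4) gives, for $k\in I$,

$$|g_k^Tu_l|\le|g_l^Tu_l|+\varepsilon_k+\varepsilon_l+L\|\theta_k-\theta_l\|\le CS_I^{1/2}.$$

Thus $S_I\max_{k\in I}\omega_k\ge c$. $\square$

Together the two lemmas show that the iterates cannot stay far above an earlier level of $f$ on average.

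LEMMA 2.3. *Suppose that:*

(i) *None of the steps $j,\dots,n-1$ is null.*

(ii) *$F_k\ge F_j$ for $j\le k\le n$.*

*Then*

$$\sum_{k=j+1}^n(F_k-F_j)\le C\sum_{k=j}^{n-1}\varepsilon_k^2 .$$

PROOF. Let $E=\sum_{k=j}^{n-1}\varepsilon_k^2$. Summing (2.5) and using $F_n\ge F_j$, we get $\sum_{k=j}^{n-1}\|s_k\|^2\le CE$. Starting from $j$, divide $\{j,\dots,n-1\}$ into blocks $I$ of $m+1$ consecutive indices, leaving at most $m$ indices at the end. Then $\sum_IS_I\le CE$. In each block choose an index $k(I)$ as in Lemma 2.2.

Write $d_k=\|\theta_k-\theta_j\|$ and $\lambda_k=g_k^T(\theta_k-\theta_j)$. Strong convexity of $f$ gives

$$\lambda_k\ge F_k-F_j+\frac\mu2d_k^2-\varepsilon_kd_k\ge F_k-F_j+\frac\mu4d_k^2-\frac{\varepsilon_k^2}\mu .$$

Let $K=4L(m+1)/\mu$. For $k=k(I)$ we obtain

$$\omega_k\lambda_k^2\ge2K\lambda_k-K^2/\omega_k\ge2K(F_k-F_j)+2L(m+1)d_k^2-CS_I .\tag{2.7}$$

For the same $k$ and every $l\in I$ we have $d_{l+1}^2\le2d_k^2+2(m+1)S_I$, so

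$$L\sum_{l\in I}d_{l+1}^2\le2L(m+1)d_k^2+CS_I .\tag{2.8}$$

Apply Lemma 2.1 to the union of the blocks, keep only the terms $k(I)$ on its left side, and insert (2.7) and (2.8). The terms $d_{k(I)}^2$ cancel, leaving

$$\sum_I\big(F_{k(I)}-F_j\big)\le CE .\tag{2.9}$$

Now let $j<i\le n$, and let $k$ be the largest among $j$ and the indices $k(I)$ that does not exceed $i$. Then $i-k\le2m+1$, and (2.5) gives $F_i\le F_k+C\sum_{l=k}^{i-1}\varepsilon_l^2$. When we sum over $i$, each $k$ and each $l$ occurs at most $2m+2$ times. The terms of (2.9) are nonnegative by (ii), and the assertion follows. $\square$

We pass from averages to individual values by a dyadic argument, of the kind used for functions of bounded mean oscillation (John and Nirenberg, 1961).

PROPOSITION 2.1. *If none of the steps $j,\dots,n-1$ is null, then (1.1) holds.*

PROOF. For $0\le r\le n-j$ let $a_r=\min\{F_k:n-r\le k\le n\}$. We claim that, for $r<r'\le n-j$,

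$$(r+1)(a_r-a_{r'})\le C\sum_{k=n-r'}^{n-1}\varepsilon_k^2 .\tag{2.10}$$

We may assume that $a_{r'}<a_r$. The minimum $a_{r'}$ is then attained at an index $i<n-r$, and Lemma 2.3 applies from $i$ to $n$. Each of the last $r+1$ terms on its left side is at least $a_r-a_{r'}$, and the other terms are nonnegative. This proves (2.10).

Apply (2.10) to consecutive distinct values of $r_p=\min\{2^p-1,n-j\}$, $p=0,1,\dots$, divide by $r_p+1=2^p$, and add. The left sides sum to $a_0-a_{n-j}\ge F_n-F_j$. The total coefficient of $\varepsilon_k^2$ on the right is at most

$$C\sum_{p:\,2^{p+1}>n-k}2^{-p}\le\frac{4C}{n-k}.\qquad\square$$

It remains to find a recent iterate at which $f$ is small. Here we use the potential function of Byrd and Nocedal (1989).

LEMMA 2.4. *Let $n$ be as in Theorem 2.1, let $i=\lceil n/2\rceil$, and let $\bar\varepsilon=\max_{i\le k<n}\varepsilon_k$. There is an index $j\in[i,n]$ such that none of the steps $j,\dots,n-1$ is null and*

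$$F_j\le C\bar\varepsilon^2+q^nF_i,$$

*where $q\in(0,1)$ depends only on $m,\mu,L,c_1,c_2$.*

PROOF. We use the inequality $F_k\le\|\nabla f(\theta_k)\|^2/(2\mu)$. If one of the steps $i,\dots,n-1$ is null, let $j-1$ be the last such step. Then $F_j=F_{j-1}\le\bar\varepsilon^2/(2\mu)$. Suppose from now on that there is no such step.

Let $\psi(B)=\operatorname{tr}B-\log\det B$, which is positive. For a nonnull step let $\chi_k$ be the cosine of the angle between $s_k$ and $-g_k$, and let $w_k=\|B_ks_k\|^2/(s_k^TB_ks_k)$. By (2.1),

$$\psi(B_{k+1})=\psi(B_k)+\|v_k\|^2-\log\frac{s_k^Ty_k}{\|s_k\|^2}-(w_k-\log w_k)+\log\chi_k^2 .$$

The right side is at most $\psi(B_k)+P-1+\log\chi_k^2$, where $P=L-\log\mu\ge1$. Since $n\ge\psi(B_1)$, the sum of $-\log\chi_k^2$ over the nonnull steps $k<n$ is at most $nP$. Therefore $\chi_k^2<e^{-8P}$ for at most $n/8$ of them, and $\chi_k^2\ge e^{-8P}$ for at least $n/4$ indices $k\in[i,n-1]$. Call these indices good.

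For a good index, (2.4) gives $\|g_k\|\le C\|s_k\|$, whence $F_k\le C(\|s_k\|^2+\bar\varepsilon^2)$. By (2.5) there are constants $\eta\in(0,1)$ and $C_1$ such that $F_{k+1}\le(1-\eta)F_k+C_1\bar\varepsilon^2$ for good $k$, and $F_{k+1}\le F_k+C_1\bar\varepsilon^2$ for all $k\in[i,n-1]$.

If $F_j\le4C_1\bar\varepsilon^2/\eta$ for some $j\in[i,n-1]$, we are done. Otherwise each of these at most $n/2$ steps multiplies $F_k$ by at most $e^{\eta/4}$, and each good one by at most $e^{\eta/4-\eta}$. Then $F_n\le e^{-\eta n/8}F_i$, and we take $j=n$. $\square$

PROOF OF THEOREM 2.1. Apply Proposition 2.1 from the index $j$ of Lemma 2.4, and note that $F_i\le F_1+C\sum_{k<n}\varepsilon_k^2$ by (2.5). This gives (2.2).

If the right side of (2.3) is finite, the $\varepsilon_k$ are bounded and the first term of (2.2) tends to zero. The other two terms total at most $C\max_{n/2\le k<n}\varepsilon_k^2\log k$. Since $\|\theta_n-\theta^*\|^2\le2F_n/\mu$, we obtain (2.3). $\square$

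REMARKS. (a). Boundedness of the iterates is not assumed, and no convergence of second derivatives is required.

(b). For steepest descent every nonnull step is good, so that $F_{n+1}\le(1-\eta)F_n+C\varepsilon_n^2$ (cf. Friedlander and Schmidt, 2012). Past errors are then discounted geometrically, whereas in (1.1) they are discounted harmonically.

**3. Necessity of the logarithmic condition.** In this section the stepsizes are computed by exact line minimization, and the approximations have the form

$$f_n(\theta)=f(\theta)-e_n^T\theta .\tag{3.1}$$

Thus $\varepsilon_n=\|e_n\|$, and $y_n$ is the true gradient difference of $f$.

THEOREM 3.1. *Suppose that:*

(i) *$m=2$, and $f\in\mathcal C$ is a $C^3$ function whose third derivative at $\theta^*$ is not zero.*

(ii) *$\{\delta_n\}$ is a nonincreasing sequence, and $\delta_N\ge N^{-1/50}$ for all $N$ in an infinite set $\mathcal N$.*

*Then, for any $\theta_1$ and $B_1$, there are vectors $e_n$ with $\|e_n\|\le\delta_n$ such that Algorithm 2.1 with exact line minimization, applied to (3.1), generates a bounded sequence satisfying*

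$$\max_{N/2\le n\le N}\|\theta_n-\theta^*\|^2\ge c\min\{1,\delta_N^2\log N\}$$

*for infinitely many $N\in\mathcal N$. Here $c>0$ depends only on $f$. If $\limsup\delta_n^2\log n=\infty$, the vectors $e_n$ can instead be chosen so that $\{\theta_n\}$ is unbounded.*

We prescribe the steps first and find the functions afterwards, as is done in the nonconvex examples of Dai (2002) and Mascarenhas (2004). The iterates will circle a thin triangle near $\theta^*$ until the matrix greatly overestimates the curvature across it. The resulting poor directions are then used to move uphill.

The algorithm is invariant under affine changes of variables, and these alter $\|e_n\|$ and $\|\theta_n-\theta^*\|$ by bounded factors only. A constant factor in (ii) will not affect the proof. We may therefore assume that $\theta^*=0$ and $\nabla^2f(0)=I$. The function $u\mapsto D^3f(0)[u,u,u]$ on the unit circle is odd and not identically zero, so its derivative is nonzero somewhere. After an orthogonal change of coordinates,

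$$\kappa:=\partial_1^2\partial_2f(0)>0 .$$

LEMMA 3.1. *Let $\theta$ and $B$ be the current point and matrix. For any $s\ne0$ put*

$$y=\nabla f(\theta+s)-\nabla f(\theta),\qquad g=-\frac{s^Ty}{s^TBs}Bs,\qquad e=\nabla f(\theta)-g .$$

*With this $e$ in (3.1), the algorithm takes the step $s$. Moreover, $\|g\|\le L\|B\|\|B^{-1}\|\|s\|$. If $s$ is parallel to the step that produced $B$, then $\|g\|\le(L^2/\mu)\|s\|$.*

PROOF. The gradient of the approximation at $\theta$ is $g$, and $-B^{-1}g$ is a positive multiple of $s$. Its gradient at $\theta+s$ is $g+y$, which is orthogonal to $s$. Hence $\theta+s$ is the line minimizer. The first bound follows from $s^Ty\le L\|s\|^2$. In the parallel case (2.1) gives $\|Bs\|\le L\|s\|$ and $s^TBs\ge\mu\|s\|^2$, and the second bound follows. $\square$

We call $\|e\|$ the *cost* of the step. For a step of slope $\alpha\in[-1,1]$ write

$$s=\ell\sigma,\quad\sigma=(1,\alpha)^T,\quad\nu=(-\alpha,1)^T,\quad y=\ell z,\quad\gamma=\sigma^Tz,\quad\beta=z_2/\gamma .$$

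The vector $z$ is the mean Hessian of $f$ along the step, applied to $\sigma$. Hence $\mu\le\gamma\le2L$, $\|z\|\le2L$ and $|\beta|\le L/\mu$. The matrix $B$ produced by this step is positive definite and satisfies $B\sigma=z$. It therefore has the form

$$B=\frac{zz^T}\gamma+\frac{\nu\nu^T}x$$

for a single number $x>0$.

LEMMA 3.2. *Denote the data of the following step by primes, and let $\Delta=\alpha'-\alpha$. Then*

$$x'=x(1+\beta\Delta)^2+\Delta^2/\gamma,\tag{3.2}$$

*and the vector $g$ of Lemma 3.1 for that step is*

$$g=-\frac{\ell'\gamma'}{\gamma x'}\big[x(1+\beta\Delta)z+\Delta\nu\big].\tag{3.3}$$

PROOF. We have $z^T\sigma'=\gamma(1+\beta\Delta)$ and $\nu^T\sigma'=\Delta$. Hence

$$B\sigma'=(1+\beta\Delta)z+(\Delta/x)\nu,\qquad\sigma'^TB\sigma'=\gamma(1+\beta\Delta)^2+\Delta^2/x .$$

Also $\det B=\gamma/x$, and likewise $\det B'=\gamma'/x'$. Thus (2.1) gives

$$x'=\sigma'^TB\sigma'/\det B,\tag{3.4}$$

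which is (3.2). Substitution in $g=-\ell'\gamma'B\sigma'/(\sigma'^TB\sigma')$ gives (3.3). $\square$

Note that (3.4) holds for every positive definite $B$, whatever step produced it.

LEMMA 3.3. *For each $R\ge1$ there is a constant $A$, depending only on $f$ and $R$, with the following property. Let $\theta_{n_0}=0$, and let $B_{n_0}$ be given. If $N$ is sufficiently large and*

$$N^{-1/40}\le\rho\le(\log N)^{-1/4},$$

*then there is a sequence of steps, each of cost at most $A\rho$, which ends at a time $n\in[N/2,N]$ with*

$$\|\theta_n\|\ge\min\{R,\ \rho(\log N)^{1/2}/A\}.$$

*These steps stay in a bounded set depending only on $f$ and $R$.*

PROOF. In this proof the constants, including those in $O(\cdot)$, depend only on $f$ and $R$. The required size of $N$ may depend also on $n_0$ and $B_{n_0}$.

*Step 1: reaching the triangle.* Move horizontally to $(\rho^2,0)$, then to $(-\rho,0)$, and then to $(\rho,0)$. By Lemma 3.1 the first step costs at most $\rho$ for large $N$, and the other two cost $O(\rho)$. By (3.4) the first step produces a value $x=x_0$ that depends only on $B_{n_0}$. By (3.2) the other two leave it unchanged.

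*Step 2: making $x$ small.* Let $b=N^{-1/4}$, so that $b=o(\rho)$. Repeat the circuit

$$(\rho,0)\to(0,-\rho b)\to(-\rho,0)\to(\rho,0)$$

until a circuit ends at a time at least $N/2$. There are at least $N/7$ circuits.

The three sides have slopes $b,-b,0$, so the successive values of $\Delta$ are $b,-2b,b$. Their midpoints have first coordinates $\rho/2,-\rho/2,0$. Expanding the Hessian at the origin, we find that their values of $\beta$ are

$$\beta_1=\kappa\rho/2+o(\rho),\qquad\beta_2=-\kappa\rho/2+o(\rho),\qquad\beta_3=o(\rho).$$

In (3.2) each $\Delta$ is paired with the $\beta$ of the preceding side. Over a circuit,

$$\sum\beta\Delta=b(\beta_3-2\beta_1+\beta_2)\le-\kappa\rho b .$$

Since $(1+t)^2\le e^{2t}$ for $t\ge-1$, a circuit replaces $x$ by at most $e^{-2\kappa\rho b}x+Cb^2$. At the end of the last circuit,

$$x\le x_0e^{-2\kappa\rho bN/7}+Cb/\rho\le N^{-1/5}.$$

We also have $x\ge b$ throughout. Indeed, $x_0\ge b$, and (3.2) gives $x'\ge x/2$ at every step. If $x\le2b$, then, because $\beta=O(\rho)$ and $|\Delta|\ge b$,

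$$x'-x\ge|\Delta|\big(b/(2L)-4b|\beta|\big)\ge0 .$$

Consequently $|\Delta|/x'\le2$. By (3.2), $x(1+\beta\Delta)/x'\le2$ as well. Thus (3.3) gives $g=O(\rho)$, and every step costs $O(\rho)$.

*Step 3: moving uphill.* Let $p(r)$ be the minimizer of $f(\cdot,r)$. Then $p(0)=0$, and $|p'|\le L/\mu$ by the implicit function theorem. Moreover,

$$\nabla f(p(r),r)=(0,\varphi(r))^T,\qquad0\le\varphi(r)\le Cr\quad(r\ge0),$$

where the sign follows from $\theta^T\nabla f(\theta)\ge0$.

We proceed in rounds of four steps. A round starts at a point $(p(r)+\rho,r)$, reached by a horizontal step of length $O(\rho)$. The first round starts with $r=0$. With $x$ the value at the start of the round, put

$$K=24L^2/\mu,\qquad G=\varphi(r)+K\rho,\qquad\tau=\frac{Gx}{3\rho},\qquad\hat r=r+2\rho\tau .$$

The four steps are as follows.

| step | $\ell$ | $\alpha$ | $\Delta$ |
|---|---|---|---|
| 1 | $\rho$ | $-3\tau$ | $-3\tau$ |
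| 2 | $-3\rho$ | $-2\tau$ | $\tau$ |
| 3 | $-\rho$ | $\tau$ | $3\tau$ |
| 4 | $3\rho+p(\hat r)-p(r)$ | $0$ | $-\tau$ |

The vertical displacements add up to $2\rho\tau$, so the round ends at $(p(\hat r)+\rho,\hat r)$ with a horizontal step. In each row,

$$-\ell\Delta=3\rho\tau(1+O(\tau))=Gx(1+O(\tau)).\tag{3.5}$$

Suppose that at the start of the round

$$r\le R,\qquad x\le N^{-1/10}.\tag{3.6}$$

Then $G=O(1)$ and $x\le\rho^4$. Hence $\tau=O(\rho^3)$ and $\tau^2/x=O(\rho^2)$. Also $x\le3\tau/K$.

Let $\tilde x$ be the current value before one of the four steps, and suppose that $\tilde x\le2x$. Since $|\Delta|\ge\tau$, the choice of $K$ gives

$$2\tilde x|\beta\Delta|\le\Delta^2/(2L)\le\Delta^2/\gamma .$$

By (3.2), the step increases $\tilde x$ by an amount between $0$ and $C\tau^2$. It follows by induction that all values in the round lie in $[x,x+C\tau^2]\subset[x,2x]$. In particular they equal $x(1+O(\rho^2))$.

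The Hessian of $f$ is Lipschitz on bounded sets, so $\gamma'/\gamma=1+O(\rho)$ for consecutive steps. Also $\nu=(0,1)^T+O(\rho^3)$. The first term in (3.3) is $O(\rho)$, and by (3.5) the second is $(0,G)^T+O(\rho)$. Thus

$$g=(0,\varphi(r))^T+O(\rho).$$

All points of the round are within $O(\rho)$ of $(p(r),r)$, so $\nabla f$ at these points has the same form. Every step therefore costs $O(\rho)$.

It remains to see how long (3.6) persists. One round increases $\log x$ by at most

$$\frac{C\tau^2}x=\frac{CG(\hat r-r)}{6\rho^2}\le\frac{C'(r+\rho)(\hat r-r)}{\rho^2}.$$

Adding over the completed rounds, we find that when the height $r$ is reached,

$$x\le N^{-1/5}\exp\big(C_2(r+\rho)^2/\rho^2\big)\tag{3.7}$$

for some constant $C_2$. Choose $A$ so that $A^2\ge40C_2$ and all the costs above are at most $A\rho$. Let $r^*=\min\{R,\rho(\log N)^{1/2}/A\}$. For $r\le r^*$ the right side of (3.7) is at most $e^{2C_2}N^{-3/20}\le N^{-1/10}$. By induction, (3.6) holds at the start of every round until $r$ exceeds $r^*$, and we stop there.

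Since $x$ does not decrease, each round raises $r$ by $2Gx/3\ge(2K/3)N^{-11/40}$. The number of rounds is $O(N^{11/40})$, so we stop before time $N$. $\square$

PROOF OF THEOREM 3.1. We construct the vectors $e_n$ in infinitely many stages. A stage begins with $e_n=0$. The values of $f$ then do not increase, and by Theorem 2.1 the iterates tend to zero geometrically. In view of (ii), there comes a time $n$ with

$$(L+L^2/\mu)\|\theta_n\|<\delta_{n+1}.$$

If $\theta_n\ne0$, go to the origin in two steps along the segment $[\theta_n,0]$. By Lemma 3.1 both cost at most $\delta_{n+1}$, provided the first is short enough.

Now apply Lemma 3.3 with $R=1$, a large $N\in\mathcal N$, and

$$\rho=\min\{\delta_N/A,\ (\log N)^{-1/4}\}.$$

This $\rho$ is admissible by (ii). The steps occur before time $N$ and cost at most $\delta_N$, so they respect the bounds $\delta_n$. They end at a time in $[N/2,N]$, at distance at least $\min\{1,\delta_N(\log N)^{1/2}/A^2\}$ from the origin. The next stage starts there. The resulting sequence is bounded, and the first assertion follows.

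If $\limsup\delta_n^2\log n=\infty$, use $R=i$ in the $i$th stage. Choose $N$ with $\delta_N^2\log N$ so large that $\rho(\log N)^{1/2}/A\ge i$ for the corresponding $A$. That stage ends at distance at least $i$ from the origin. $\square$

Theorems 2.1 and 3.1 combine into an exact criterion.

COROLLARY 3.1. *Let $m\ge2$ and $\mu<L$, and let $\{\delta_n\}$ be positive and nonincreasing. Algorithm 2.1 with exact line minimization converges to $\theta^*$ for all $\theta_1$, $B_1$ and all $f,f_n\in\mathcal C$ satisfying $\sup_\theta\|\nabla f_n(\theta)-\nabla f(\theta)\|\le\delta_n$ if and only if $\delta_n^2\log n\to0$.*

PROOF. Sufficiency follows from (2.3). If the condition fails, $\delta_N^2\log N$ is bounded away from zero on an infinite set, on which assumption (ii) of Theorem 3.1 eventually holds. For $m=2$ apply that theorem to

$$f(\theta)=\tfrac14(L+\mu)\|\theta\|^2+\tfrac12(L-\mu)\big(\theta^{(1)}-\sin\theta^{(1)}\big),$$

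where $\theta^{(1)}$ is the first coordinate. For $m>2$ use the same formula, start from the origin with $B_1=I$, and take the vectors $e_n$ in the plane of the first two coordinates. The iteration then stays in that plane. $\square$

REMARKS. (a). If $\delta_n\to0$, the functions (3.1) converge to $f$ together with all available derivatives, uniformly on bounded sets. Since the iterates in Theorem 3.1 are bounded, Proposition 4.2 of Shapiro and Wardi (1996) becomes false when steepest descent is replaced by the BFGS method.

(b). The condition on the third derivative cannot simply be omitted. For $f(\theta)=\|\theta\|^2/2$ and perturbations (3.1), one has $B_{n+1}^{-1}-I=\Pi_n(B_n^{-1}-I)\Pi_n$ with $\Pi_n=I-u_nu_n^T$. The condition numbers then stay bounded, and $e_n\to0$ suffices, as for steepest descent.

**4. Applications to Monte Carlo approximations.** The errors in §3 were chosen adversarially. We now consider errors produced by sampling. Let $f(\theta)=\mathbb E\{h(\theta,\zeta)\}$ be finite, where $h$ is measurable, and take $\theta^*=0$ to simplify the notation. We assume the following.

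(A1) $h(\cdot,\xi)\in\mathcal C$ for every $\xi$.

(A2) $\mathbb E\{\exp(a\|\nabla h(0,\zeta)\|^2)\}<\infty$ for some $a>0$.

Then $f\in\mathcal C$ and $\nabla f(\theta)=\mathbb E\{\nabla h(\theta,\zeta)\}$. The sample sizes are deterministic, and each stepsize is a measurable function of the samples used so far. Constants may now depend on the distribution of $h(\cdot,\zeta)$.

LEMMA 4.1. *Let $\phi_M$ be the average of $M$ independent copies of $h(\cdot,\zeta)$. There is $c>0$ such that, for all $M\ge1$ and $R\ge1$,*

$$\mathbb E\exp\Big(cMR^{-2}\sup_{\|\theta\|\le R}\|\nabla\phi_M(\theta)-\nabla f(\theta)\|^2\Big)\le2 .$$

PROOF. For $\|u\|\le1$ write $R^{-1}\nabla h(Ru,\xi)=R^{-1}\nabla h(0,\xi)+D(u,\xi)$. The first term is centered and sub-Gaussian. Its sums, divided by $M^{1/2}$, are therefore sub-Gaussian uniformly in $M$ and $R$.

The second term vanishes at $u=0$ and is $L$-Lipschitz in $u$. By Hoeffding's inequality, each coordinate of its centered and normalized sum has sub-Gaussian increments for the metric $CL\|u-u'\|$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the sub-Gaussian norm of the supremum of such a process by a constant times the entropy integral plus the diameter. For the unit ball these depend only on $m$ and $L$. $\square$

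PROPOSITION 4.1. *Consider Algorithm 2.1 under (A1) and (A2). Suppose that:*

(i) *$f_n$ is the average of $M(n)$ independent copies of $h(\cdot,\zeta)$, drawn independently of the earlier samples.*

(ii) *$M(n)/\log n\to\infty$.*

*Then with probability one (w.p.1) $\theta_n\to\theta^*$, and, with $q$ as in Theorem 2.1,*

$$\|\theta_n-\theta^*\|^2=O\Big(nq^n+\frac{\log n}{\min_{n/2\le k<n}M(k)}\Big).\tag{4.1}$$

PROOF. Let $K=1+2(L+1)/\mu$, $R_k=K(1+\|\theta_k\|)$, and

$$Z_k=M(k)R_k^{-2}\sup_{\|\theta\|\le R_k}\|\nabla f_k(\theta)-\nabla f(\theta)\|^2 .$$

The radius $R_k$ is determined by the earlier samples. By Lemma 4.1 and Jensen's inequality, the conditional expectation of $\exp(cZ_k/(n-k))$, given those samples, is at most $2^{1/(n-k)}$. Successive conditioning yields

$$\mathbb E\exp\Big(c\sum_{k<n}\frac{Z_k}{n-k}\Big)\le2^{1+\log n}\le2n .$$

By Markov's inequality and the Borel–Cantelli lemma, w.p.1,

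$$\sum_{k<n}\frac{Z_k}{n-k}\le\frac3c\log n\quad\text{for all large }n.\tag{4.2}$$

Fix an outcome for which (4.2) holds. Then $Z_k=O(\log k)$, so $Z_k/M(k)\to0$. For large $k$ it follows that $\|g_k\|\le(L+1)(1+\|\theta_k\|)$. By (2.4), $\|s_k\|\le2\|g_k\|/\mu$, so the $k$th step lies in the ball of radius $R_k$. Hence, for large $k$,

$$\varepsilon_k^2\le C(1+F_k)Z_k/M(k).$$

Let $W_n=1+\max_{k<n}F_k$. Inserting the last bound and (4.2) in (2.2), we get $F_n\le\eta_nW_n$, where $\eta_n$ has the order of the right side of (4.1). In particular $\eta_n\to0$. Once $\eta_n\le1/2$ we have $W_{n+1}\le\max\{2,W_n\}$. Thus $W_n$ is bounded, and (4.1) follows. $\square$

REMARK. For nondecreasing $M(n)$, condition (ii) cannot be relaxed. Take $m=1$, $h(\theta,\xi)=(\theta-\xi)^2/2$ and standard normal $\zeta$. With exact line minimization, $\theta_{n+1}$ is the mean of the $n$th sample. Suppose that $M(N)\le K\log N$ for infinitely many $N$. For a small fixed $\eta>0$ and all large such $N$, we have $P\{|\theta_{n+1}|>\eta\}\ge N^{-1/2}$ for every $n\le N$. These events are independent and their probabilities are not summable, so infinitely many occur w.p.1.

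If a single sample is enlarged from one iteration to the next, consecutive approximations are close to each other. The martingale argument used by Mairal, Bach, Ponce and Sapiro (2010) for online learning can then replace Proposition 2.1, and for bounded runs no growth rate is needed. We include this case for comparison.

PROPOSITION 4.2. *Consider Algorithm 2.1 under (A1) and (A2). Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, let $\phi_i$ be the average of $h(\cdot,\zeta_1),\dots,h(\cdot,\zeta_i)$, and let $f_n=\phi_{M(n)}$, where $M(n)$ is nondecreasing and tends to infinity. Then w.p.1, if $\{\theta_n\}$ is bounded, it converges to $\theta^*$.*

PROOF. We may assume that $h(0,\xi)=0$. For $M(n)<i\le M(n+1)$ put $X_i=\theta_{n+1}$, which is a function of $\zeta_1,\dots,\zeta_{i-1}$. The difference $f_{n+1}(\theta_{n+1})-f_n(\theta_{n+1})$ is the sum over these $i$ of

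$$\frac{h(X_i,\zeta_i)-f(X_i)}i+\frac{f(X_i)-\phi_{i-1}(X_i)}i .$$

Multiply both terms by the indicator of $\{\|X_i\|\le R\}$, where $R$ is an integer. The first terms are then martingale differences with variances $O(i^{-2})$. The second have expected absolute values $O(i^{-3/2})$, by Lemma 4.1. Both series converge w.p.1, for every $R$.

On the event that $\{\theta_n\}$ is bounded, the series $\sum_n[f_{n+1}(\theta_{n+1})-f_n(\theta_{n+1})]$ therefore converges w.p.1. Since $f_n(\theta_{n+1})\le f_n(\theta_n)$, the sequence $f_n(\theta_n)$ is the sum of a convergent and a nonincreasing sequence. By Lemma 4.1 and the Borel–Cantelli lemma, w.p.1 $\phi_i\to f$ and $\nabla\phi_i\to\nabla f$ uniformly on bounded sets. Hence $F_n$ converges and $\varepsilon_n\to0$. Lemma 2.4 shows that the limit of $F_n$ is zero. $\square$

**5. Conclusions and open questions.** For uniformly smooth and strongly convex approximations, the memory of the BFGS method has a small but real cost. Where steepest descent needs only $\varepsilon_n\to0$, the BFGS method needs $\varepsilon_n^2\log n\to0$ in the worst case, and needs nothing more. Under the sampling assumptions of §4, the same analysis gives convergence with independent samples of just more than logarithmic size, with no safeguard on the matrices.

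Several questions remain. Lemmas 2.1 and 2.2 use the particular form (2.6) of the update, and we do not know the corresponding threshold for the DFP method or the other members of the Broyden class. Our constants grow quickly with the dimension, and we have not tried to optimize them. Finally, each approximation was required to be smooth. Sample paths of discrete event systems are often only piecewise smooth, even when their limit is smooth, and the behavior of the BFGS method on such sequences is not covered by our results.
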